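\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\net}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}

\title{Sum-networks with two sources and two terminals can force linear coding near the min-cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether the graph of a network can itself rule out any essential use of non-linear coding, so that a question about linear coding capacity becomes a question about capacity. We show that this is possible for sum-networks over finite fields. Given a sum-network or a communication network $\cM$ and a positive rational rate, we construct a sum-network with two sources and two terminals. Over every finite field, its capacity under arbitrary codes equals its min-cut if and only if the \emph{linear} coding capacity of $\cM$ is at least the given rate. The converse uses the polynomial Freiman--Ruzsa theorem. The same construction shows that, with two sources and two terminals, tightness of the min-cut bound can depend on the characteristic, can hold without any code attaining the bound, and is undecidable over each fixed finite field.
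\end{abstract}

\section{Introduction}

Coding at the intermediate nodes lets a multicast network operate at its min-cut \cite{ahlswede}, and linear operations are enough for this \cite{li}. For general demands, the capacity and the linear coding capacity are different quantities. The first can be strictly larger than the second over every finite field \cite{dfz05}. The first does not depend on the alphabet \cite{cannons}, while the second can depend on the characteristic of the field \cite{dfz05,connelly}.

We study \emph{sum-networks}, in which every terminal demands the sum of the source messages. Ramamoorthy \cite{ramamoorthy} proved that with at most two sources or at most two terminals, rate one is achievable as soon as all source-terminal pairs are connected. Rai, Dey and Shenvi \cite{rds} gave bounds on both the capacity and the linear coding capacity of sum-networks. They showed that both meet the min-cut bound when there is one source or one terminal, and they left open its tightness for two sources or two terminals. In the related linear deterministic model, Suh, Goela and Gastpar \cite{suh} showed that the cut-set bound can fail with two transmitters and two receivers.

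Rai and Dey \cite{raidey} reduced multiple-unicast networks to sum-networks. They obtained sum-networks whose scalar linear solvability expresses a given polynomial system, sum-networks that are linearly solvable only in prescribed characteristics, and a sum-network whose capacity is not achievable. Tripathy and Ramamoorthy \cite{tr15,tr18} showed that even the unrestricted capacity of a sum-network can depend on the characteristic. These constructions use more than two sources and more than two terminals. Kamath et al.\ \cite{kamath} reduced multiple unicast to two unicast sessions. The reductions in \cite{raidey,kamath} match linear codes with linear codes, and arbitrary codes with arbitrary codes.

Here we ask for a reduction of a different kind. \emph{Can the linear coding capacity of one network be read off from the unrestricted capacities of others?} The new network must make non-linear codes useless, even those of unbounded length whose rates only approach the target. No field-independent construction within ordinary communication networks can do this, since their capacity does not see the characteristic.

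We show that sum-networks with two sources and two terminals can do it, over all finite fields at once. For each positive rational threshold, Theorem \ref{th:linear} gives such a network whose capacity meets the min-cut bound exactly when the linear coding capacity of the given network reaches the threshold. By \cite{rds}, neither the number of sources nor the number of terminals can be lowered. Theorem \ref{th:poly} does the same for approximate solvability of matrix equations. Corollary \ref{cor:three} deduces the statements on the characteristic, on attainment and on undecidability. These hold for unrestricted codes, and to our knowledge they are new for two sources and two terminals.

That linear encoders are well suited to computing sums goes back to K\"orner and Marton \cite{km}. Our converse rests on the proof of Marton's conjecture by Gowers, Green, Manners and Tao \cite{ggmt1,ggmt2}. Padding with extra messages in order to test many demands at few terminals is in the spirit of \cite{kamath}. Equations are encoded by von Staudt's classical construction, as in \cite{dfz08}. For undecidability we follow the use of a solvable group by K\"uhne and Yashfe \cite{ky}, who treated approximate linear representations of matroids. Related undecidability results, with no bound on the number of terminals or variables, appear in \cite{ctli,yashfe}.

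Section \ref{sec:model} contains the model and the result that we quote from \cite{ggmt2}. Section \ref{sec:capacity} gives the construction, bounds its capacity, and applies it to networks and to equations. Section \ref{sec:disc} discusses the scope of the results.

\section{System model and definitions}
\label{sec:model}

A network is a finite directed acyclic multigraph with $m$ sources, which have no incoming edges, and $n$ terminals. Throughout, $F$ is a finite field of characteristic $p$, and $F_p$ is its prime field. In a $(k,l)$ code over $F$, each source holds a vector in $F^k$ and each edge carries a vector in $F^l$. The vector on an edge is an arbitrary function of the message, or of the incoming vectors, at its tail. In a sum-network each terminal demands the sum of all messages. In a \emph{communication network} each terminal demands some of the messages themselves. A code is a \emph{solution} if all demands are met for all values of the messages, and its rate $k/l$ is then \emph{achievable}.

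The \emph{capacity} $C_F(\net)$ is the supremum of the achievable rates. The \emph{linear coding capacity} $C^{lin}_F(\net)$ is the supremum over $F$-linear solutions. An $F$-linear solution is an $F_p$-linear solution of the same rate, and the matrices of an $F_p$-linear solution also work over $F$. Hence $C^{lin}_F=C^{lin}_{F_p}$. The \emph{min-cut} of a sum-network is the least min-cut of a source-terminal pair. It is an upper bound on the capacity \cite{rds}.

A \emph{dependency system} $\cD=(\Omega,B,\cR)$ consists of a finite set $\Omega$ of elements, a nonempty \emph{base} $B\subseteq\Omega$, and a nonempty finite set $\cR$ of \emph{rules}. A rule has the form $v\leftarrow U$, with \emph{head} $v\in\Omega$ and $U\subseteq\Omega$. An \emph{assignment of order} $\nu\geq1$ is a family of linear maps
\[
g_v\colon (F_p^{\nu})^B\to F_p^{\nu},\qquad v\in\Omega,
\]
in which $g_b$ is the projection onto block $b$ for each $b\in B$. The \emph{error} of the rule $v\leftarrow U$ is
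\[
\min \rank\Big(g_v-\sum_{u\in U}M_ug_u\Big),
\]
where the minimum is over $\nu\times\nu$ matrices $M_u$. Equivalently, it is the dimension of the row space of $g_v$ modulo the sum of the row spaces of the $g_u$. The error of the assignment is the largest error of a rule, and the assignment is \emph{exact} if this is zero. The \emph{defect} $\delta_p(\cD)\in[0,1]$ is the infimum, over all assignments, of the error divided by the order.

Entropies are taken to base $p$. For jointly distributed $P,Q$ we write
\[
\dist(P,Q)=H(P|Q)+H(Q|P).
\]
For random variables $Z,Z'$ in a finite abelian group, the \emph{Ruzsa distance} is
\[
d[Z;Z']=H(Z-Z')-\tfrac12H(Z)-\tfrac12H(Z'),
\]
computed with independent copies of $Z$ and $Z'$. It is nonnegative and symmetric, and it satisfies the triangle inequality (see \cite[Appendix A]{ggmt2}). We use the following case of the entropic polynomial Freiman--Ruzsa theorem \cite[Theorem 1.3]{ggmt2}.

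\begin{theorem}
\label{th:pfr}
There is an absolute constant $c$ with the following property. For any random variables $Z,Z'$ in a finite $F_p$-vector space, there is a random variable $T$, uniform on a subspace, such that both $d[Z;T]$ and $d[Z';T]$ are at most $cp^3d[Z;Z']$.
\end{theorem}

\section{Capacity with two sources and two terminals}
\label{sec:capacity}

We begin with the lemma that produces linearity. It says that two encoders which are nearly as informative about the sum as they are about their own inputs are close to one common linear map.

\begin{lemma}
\label{lem:lin}
Let $X,Y$ be independent and uniform on a finite $F_p$-vector space $V$. Let $P$ be a function of $X$, let $Q$ be a function of $Y$, and put
\[
\gamma=H(X+Y|P,Q)-\tfrac12H(X|P)-\tfrac12H(Y|Q).
\]
Then there is a linear map $\pi$ on $V$ such that $\dist(P,\pi X)$ and $\dist(Q,\pi Y)$ are both at most $(2cp^3+4)\gamma$.
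\end{lemma}
\begin{proof}
Let $X_a$ be $X$ conditioned on $P=a$, and let $Y_b$ be $Y$ conditioned on $Q=b$. Below, $a$ and $b$ are drawn independently with the laws of $P$ and $Q$. Since $X$ and $Y$ stay independent given $(P,Q)$, we have $\mathbb{E}_{a,b}\,d[X_a;-Y_b]=\gamma$.

Choose $b_0$ with $\mathbb{E}_a\,d[X_a;-Y_{b_0}]\leq\gamma$, and then $a_0$ with $d[X_{a_0};-Y_{b_0}]\leq\gamma$. Theorem \ref{th:pfr} gives $T$, uniform on a subspace $V_0$, with $d[-Y_{b_0};T]\leq cp^3\gamma$. Two uses of the triangle inequality give
\begin{align*}
\mathbb{E}_a\,d[X_a;T]&\leq(cp^3+1)\gamma,\\
\mathbb{E}_b\,d[-Y_b;T]&\leq(cp^3+2)\gamma.
\end{align*}
Also $d[-Y_b;T]=d[Y_b;T]$, because $-T$ has the same law as $T$.

Let $\pi\colon V\to V/V_0$ be the quotient map. For $Z$ independent of $T$ we have $H(Z-T)=H(\pi Z)+H(T)$. Moreover, $H(T)=H(X)-H(\pi X)$ and $H(X|P)=H(X)-H(P)$. Therefore
\begin{align*}
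2\,\mathbb{E}_a\,d[X_a;T]&=2H(\pi X|P)+H(T)-H(X|P)\\
&=2H(\pi X|P)+H(P)-H(\pi X)\\
&=\dist(P,\pi X).
\end{align*}
In the same way, $2\,\mathbb{E}_b\,d[Y_b;T]=\dist(Q,\pi Y)$.
\end{proof}

\subsection{The case of a dependency system}

Fix $\cD=(\Omega,B,\cR)$. Let $I$ be the disjoint union of $\Omega$ and $\cR$, and put $h=|I|$ and $r=|B|$. We build a sum-network $\net(\cD)$ with sources $s_1,s_2$ and terminals $t_1,t_2$.

The network is made of distinguished edges called \emph{relays}, each with a new node as its head. A relay that \emph{reads a source} has that source as its tail. A relay that \emph{reads other relays} has a new node as its tail, with one edge into this node from the head of each relay read. A terminal reads relays in the same way. There are four groups of connections.

\begin{enumerate}
\item On the side of $s_1$ there are relays $z_i$ for $i\in I$, and relays $w_i$ for $i\in I\setminus B$, called \emph{pads}. The pads and the $z_b$ with $b\in B$ read $s_1$. For $v\in\Omega\setminus B$, the relay $z_v$ reads $w_v$ and all $z_b$ with $b\in B$. For a rule $\rho=(v\leftarrow U)$, the relay $z_\rho$ reads $w_\rho$ and all $z_u$ with $u\in U$.

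\item On the side of $s_2$ there are relays $z'_i$ and pads $w'_i$ with the same index sets. The pads read $s_2$. For each $v\in\Omega$, form a \emph{chain} $i_0,i_1,\ldots,i_q$, where $i_0=v$ and $i_1,\ldots,i_q$ are the rules with head $v$ (possibly $q=0$). The relay $z'_{i_q}$ reads $s_2$. For $j<q$, the relay $z'_{i_j}$ reads $z'_{i_{j+1}}$ and all the pads $w'_i$.

\item Each pair $(z_i,z'_i)$ and each pair $(w_i,w'_i)$ is read by one further relay, called its \emph{mixer}.

\item Terminal $t_1$ reads the mixers of $(z_i,z'_i)$ for $i\in I$. Terminal $t_2$ reads the mixers of $(z_b,z'_b)$ for $b\in B$, and those of $(w_i,w'_i)$ for $i\in I\setminus B$.
\end{enumerate}

The network is acyclic, has $O(h^2)$ edges, and does not depend on $F$. Modulo the pads, the first side says that $z_\rho$ is computed from the right side of the rule $\rho$. The second side says that the head of the rule is computed from $z'_\rho$. The mixers will force the two sides to be nearly linear and nearly the same.

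\begin{theorem}
\label{th:main}
The min-cut of $\net=\net(\cD)$ is $h$. There is a constant $K$, depending only on $p$ and $h$, such that for every finite field $F$ of characteristic $p$,
\[
\frac{\delta_p(\cD)}{K}\leq h-C_F(\net)\leq h-C_F^{lin}(\net)\leq h\,\delta_p(\cD).
\]
In particular, $C_F(\net)=h$ if and only if $\delta_p(\cD)=0$. The rate $h$ is achievable over $F$ if and only if $\cD$ has an exact assignment over $F_p$.
\end{theorem}
\begin{proof}
\emph{The min-cut.} Each terminal has $h$ incoming edges, so it is enough to give $h$ edge-disjoint paths for each source-terminal pair. From $s_1$ to $t_2$, use the $h$ relays that read $s_1$. From $s_1$ to $t_1$, use $z_b$ for $b\in B$, and $w_i$ followed by $z_i$ for the other $i$. From $s_2$ to $t_2$, use the pads, and reach each $z'_b$ along its chain. From $s_2$ to $t_1$, reach $z'_{i_q}$ directly in each chain, and reach $z'_{i_j}$ for $j<q$ through the pad $w'_{i_{j+1}}$.

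\emph{Achievability.} Take an assignment of order $\nu$ and error $\tau$. For each rule $\rho=(v\leftarrow U)$, choose matrices $M_{\rho u}$ such that $g_v-\sum_uM_{\rho u}g_u$ has rank at most $\tau$. The common kernel $L\subseteq(F_p^\nu)^B$ of these maps has codimension at most $|\cR|\tau$.

Identify the message of $s_1$ linearly with a vector $x\in L$ together with vectors $w_i\in F_p^\nu$ for $i\in I\setminus B$. Its length is $k\geq h\nu-|\cR|\tau$. Send the $w_i$ on the pads, and put
\begin{align*}
z_b&=g_bx &&(b\in B),\\
z_v&=g_vx+w_v &&(v\in\Omega\setminus B),\\
z_\rho&=\textstyle\sum_{u\in U}M_{\rho u}z_u+w_\rho &&(\rho=(v\leftarrow U)).
\end{align*}
Since $x\in L$, every $z_i$ in the chain of $v$ equals $g_vx$ plus a linear function of the pads. So any member of a chain can be computed from any other member and the pads. The side of $s_2$ can therefore compute the same linear functions of its own message.

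Let each mixer add its two inputs. Then $t_2$ receives all the coordinates $(x,w)$ of the sum. Terminal $t_1$ receives all the values $z_i$ for the sum, and it solves in turn for $x$, the $w_v$ and the $w_\rho$. This is a linear $(k,\nu)$ solution of rate at least $h-h\tau/\nu$. It proves the last inequality of the theorem, and it has rate $h$ if $\tau=0$. The middle inequality holds by definition.

\emph{Converse.} Take any $(k,l)$ solution over $F$. Regard $V=F^k$ as an $F_p$-space, and put
\[
\lambda=l\log_p|F|,\qquad \Delta=h\lambda-\dim V.
\]
Then $\Delta/\lambda=h-k/l\geq0$. All constants implied by $O(\cdot)$ below depend only on $p$ and $h$. Let the messages $X,Y$ be independent and uniform. Every edge has entropy at most $\lambda$.

Let $P,Q$ be the vectors on the two relays read by a mixer. They are functions of $X$ and of $Y$ respectively. Some terminal recovers $X+Y$ from this mixer and $h-1$ other edges. Hence
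\[
H(X+Y|P,Q)\leq(h-1)\lambda.
\]
On the other hand, $H(X|P)$ and $H(Y|Q)$ are at least $\dim V-\lambda=(h-1)\lambda-\Delta$. So Lemma \ref{lem:lin} applies with $\gamma\leq\Delta$. It gives a linear map $\pi$ with
\begin{equation}
\dist(P,\pi X)=O(\Delta),\quad \dist(Q,\pi Y)=O(\Delta). \label{eq:close}
\end{equation}
Attach to the pair the row space of $\pi$, a subspace of the dual space $V^*$. Call it $Z_i$ for the pair $(z_i,z'_i)$ and $W_i$ for the pair $(w_i,w'_i)$. Its dimension is $H(\pi X)\leq\lambda+O(\Delta)$.

For subspaces $A,A'$, write $A\preceq A'$ if $\dim((A+A')/A')=O(\Delta)$. This relation is preserved by linear maps. It can also be chained and summed any number of times bounded in terms of $h$.

Suppose that a relay vector $P_0$ on the side of $s_1$ is a function of relay vectors $P_1,\ldots,P_j$ on that side. For the corresponding linear maps, (\ref{eq:close}) gives
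\begin{align*}
&H(\pi_0X|\pi_1X,\ldots,\pi_jX)\\
&\qquad\leq H(\pi_0X|P_0)+\sum_{i=1}^jH(P_i|\pi_iX)=O(\Delta).
\end{align*}
The left side is the dimension of the row space of $\pi_0$ modulo the sum of the other row spaces. The same argument applies on the side of $s_2$, \emph{with the same subspaces}.

Put $W=\sum_iW_i$, and consider a rule $\rho=(v\leftarrow U)$. The side of $s_1$ gives $Z_\rho\preceq W+\sum_{u\in U}Z_u$. The chain of $v$ on the side of $s_2$ gives $Z_v\preceq W+Z_\rho$. Writing bars for images in $\bar V=V^*/W$, we obtain
\begin{equation}
\bar Z_v\preceq\sum_{u\in U}\bar Z_u\quad\mbox{for every rule } v\leftarrow U. \label{eq:rule}
\end{equation}

It remains to turn these subspaces into an assignment. Setting $Y=0$ and decoding at $t_2$ shows that $X$ is a function of the pads $w_i$ and the $z_b$ with $b\in B$. By (\ref{eq:close}), this gives $\bar V\preceq\sum_{b\in B}\bar Z_b$. There are $h-r$ pads, so $\dim\bar V\geq r\lambda-O(\Delta)$. Each $\bar Z_b$ has dimension at most $\lambda+O(\Delta)$. Consequently, each has dimension at least $\lambda-O(\Delta)$ modulo the sum of the other $r-1$. Let $\nu$ be the least of these $r$ quotient dimensions.

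If $\nu<\lambda/2$, then $\lambda=O(\Delta)$, and so $\delta_p(\cD)\leq1=O(\Delta/\lambda)$. Suppose now that $\nu\geq\lambda/2$. Choose $G_b\subseteq\bar Z_b$ of dimension $\nu$ meeting $\sum_{b'\in B\setminus\{b\}}\bar Z_{b'}$ trivially. The sum $G$ of the $G_b$ is direct. Let $\phi\colon\bar V\to G$ be a linear projection.

For $v\in\Omega\setminus B$, choose $G_v\subseteq\phi(\bar Z_v)$ of dimension $\min\{\nu,\dim\phi(\bar Z_v)\}$. For every $v\in\Omega$ we have $\dim\phi(\bar Z_v)\leq\nu+O(\Delta)$, and hence
\[
G_v\subseteq\phi(\bar Z_v)\preceq G_v.
\]
Applying $\phi$ to (\ref{eq:rule}) gives $G_v\preceq\sum_{u\in U}G_u$ for every rule. Use bases of the $G_b$ as coordinates on $G$. Then the $G_v$ are the row spaces of an assignment of order $\nu$ and error $O(\Delta)$.

In both cases $\delta_p(\cD)\leq K(h-k/l)$, and taking the supremum of the achievable rates gives the first inequality. If $k/l=h$, then $\Delta=0$. The second case then applies, and the assignment is exact.
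\end{proof}

\subsection{The case of linear coding capacity}

We now answer the question posed in the introduction.

\begin{theorem}
\label{th:linear}
Let $\cM$ be a sum-network or a communication network, and let $a,b$ be positive integers. One can construct a sum-network $\net$ with two sources and two terminals such that, for every finite field $F$,
\[
C_F(\net)=\mbox{\emph{min-cut}}(\net)\iff C_F^{lin}(\cM)\geq a/b.
\]
\end{theorem}
\begin{proof}
We define a system $\cD$ and take $\net=\net(\cD)$. The base has elements $x_{i1},\ldots,x_{ia}$ for the $i$th source of $\cM$, where $1\leq i\leq m$. For each edge $e$ there are elements $y_{e1},\ldots,y_{eb}$. For a node $u$, let $J(u)$ consist of its base elements if $u$ is a source, and of the elements of its incoming edges otherwise. Impose all the rules $y_{ej}\leftarrow J(tail(e))$.

If $\cM$ is a communication network, add $x_{ij}\leftarrow J(t)$ for all $j$ whenever terminal $t$ demands source $i$. If $\cM$ is a sum-network, add elements $\sigma_1,\ldots,\sigma_a$ and, for all $i,j$ and all terminals $t$, the rules
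\begin{gather*}
\sigma_j\leftarrow J(t),\qquad \sigma_j\leftarrow\{x_{1j},\ldots,x_{mj}\},\\
x_{ij}\leftarrow\{\sigma_j\}\cup\{x_{i'j}:i'\neq i\}.
\end{gather*}
By Theorem \ref{th:main}, it is enough to show that $\delta_p(\cD)=0$ if and only if $C^{lin}_{F_p}(\cM)\geq a/b$.

Take a linear $(k,l)$ solution of $\cM$ over $F_p$ and repeat it $ab$ times. Split each message into $a$ blocks of length $bk$, and each edge vector into $b$ blocks of length $al$. Put $\nu=\max\{bk,al\}$. Use the first $bk$ coordinates of $x_{ij}\in F_p^\nu$ as a message block. Extend the edge blocks, and the blocks of the sum, by zeros to length $\nu$. In this assignment only a rule whose head is in the base can have an error, and that error is at most $\nu-bk$. Thus
\[
\delta_p(\cD)\leq\max\{0,\,1-bk/(al)\}.
\]
So the defect vanishes if the linear coding capacity is at least $a/b$.

Conversely, take an assignment of order $\nu$ and error $\tau$, and put $\theta=|\cR|\tau$. As in the proof of Theorem \ref{th:main}, all the rules hold as exact linear identities on a subspace $L$ of codimension at most $\theta$. Let $L_{ij}\subseteq F_p^\nu$ be the intersection of $L$ with the coordinate block of $x_{ij}$. It has codimension at most $\theta$, and $\bigoplus L_{ij}\subseteq L$. For inputs $x_{ij}\in L_{ij}$, the edge rules, applied in topological order, define a linear code with edge length $b\nu$. In a communication network the terminals recover the demanded $x_{ij}$. This gives rate at least $a(\nu-\theta)/(b\nu)$.

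In a sum-network the terminals recover $\sigma_j=\sum_iA_{ij}x_{ij}$ for certain matrices $A_{ij}$. The rule with head $x_{ij}$ shows that $A_{ij}$ is injective on $L_{ij}$. The space $E_j=\bigcap_iA_{ij}L_{ij}$ thus has dimension at least $\nu-m\theta$. Let source $i$ hold a message $(\xi_{ij})_j\in\bigoplus_jE_j$, and let it use the input $x_{ij}\in L_{ij}$ with $A_{ij}x_{ij}=\xi_{ij}$. Then $\sigma_j=\sum_i\xi_{ij}$, and the rate is at least $a(\nu-m\theta)/(b\nu)$.

If the defect is zero, both lower bounds on the rate can be made arbitrarily close to $a/b$.
\end{proof}

For example, let $\cM$ be the network of \cite{dfz05}, which has capacity $1$ and linear coding capacity below $1$ over every finite field. With $a=b=1$, the capacity of $\net$ is strictly below its min-cut over every finite field, in spite of the non-linear solution of $\cM$.

\subsection{The case of matrix equations}

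Consider a finite system of polynomial equations with integer coefficients in non-commuting unknowns. We call it \emph{solvable in characteristic $p$} if it has a solution in $\nu\times\nu$ matrices over $F_p$ for some $\nu\geq1$. We call it \emph{almost solvable in characteristic $p$} if, for every $\epsilon>0$, there are $\nu\geq1$ and such matrices for which the two sides of each equation differ by a matrix of rank at most $\epsilon\nu$.

\begin{theorem}
\label{th:poly}
From any such system one can construct a sum-network with two sources and two terminals that has the following properties over every finite field of characteristic $p$, for every $p$. Its capacity equals its min-cut if and only if the system is almost solvable in characteristic $p$. Its min-cut is an achievable rate if and only if the system is solvable in characteristic $p$.
\end{theorem}
\begin{proof}
We treat both statements together by using two kinds of rings. The first kind is a matrix ring over $F_p$. The second kind is obtained from a sequence of orders $\nu_1,\nu_2,\ldots$. It is the ring of sequences $(A_j)$ of $\nu_j\times\nu_j$ matrices over $F_p$, modulo the ideal of sequences with $\rank(A_j)/\nu_j\to0$. In a ring $R$ of either kind, $1\neq0$. Also $\alpha\beta=1$ implies $\beta\alpha=1$, because $\rank(1-AA')=\rank(1-A'A)$ for square matrices $A,A'$.

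A \emph{solution of $\cD$ over $R$} assigns a vector $g_v$ of the left module $R^B$ to each element. The base elements must receive the standard basis, and $g_v\in\sum_{u\in U}Rg_u$ must hold for each rule $v\leftarrow U$. An exact assignment is a solution over a ring of the first kind. By choosing representatives, $\delta_p(\cD)=0$ if and only if there is a solution over some ring of the second kind. Solvability and almost solvability of the equations correspond to the two kinds in the same way. By Theorem \ref{th:main}, it suffices to construct $\cD$ that has a solution over such a ring $R$ exactly when the equations do.

Take the base $\{x_1,x_2,x_3\}$, and use the same names for the standard basis of $R^3$. The rules are unaffected when a vector is multiplied on the left by a unit, so we work up to such multiples. We give an element $v$ the \emph{type} $ij$, for $i\neq j$, by imposing
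\[
v\leftarrow\{x_i,x_j\},\qquad x_i\leftarrow\{v,x_j\}.
\]
These rules say that $g_v$ involves only $x_i$ and $x_j$, and that its coefficient of $x_i$ is a unit. So $g_v=x_i-\alpha x_j$ up to a unit, for a unique $\alpha\in R$, which we call the \emph{value} of $v$.

Let $\{i,j,k\}=\{1,2,3\}$. Suppose $v$ has type $ij$ and value $\alpha$, and $v'$ has type $jk$ and value $\beta$. Let $v\circ v'$ be a new element of type $ik$, with the additional rule $v\circ v'\leftarrow\{v,v'\}$. Eliminating $x_j$ shows that its rules hold exactly when its value is $\alpha\beta$.

Introduce $e_1$ with both types $13$ and $31$, and $e_2$ with both types $23$ and $32$. Their vectors are $x_1-\gamma_1x_3$ and $x_2-\gamma_2x_3$, where $\gamma_1,\gamma_2$ are units. Apply the module automorphism with $x_1\mapsto\gamma_1x_1$, $x_2\mapsto\gamma_2x_2$ and $x_3\mapsto x_3$, and rescale by units. We may then assume that $e_1$ and $e_2$ have value $1$ in each of their types.

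Represent every unknown by a new element of type $12$. The constants $0$ and $1$ are represented by $x_1$ and $e_1\circ e_2$. Let $v,v'$ have type $12$ and values $\alpha,\beta$. The element $(v\circ e_2)\circ(e_1\circ v')$ has type $12$ and value $\alpha\beta$. To add the values, introduce an element $f$ with
\begin{gather*}
f\leftarrow\{v,x_3\},\qquad f\leftarrow\{v'\circ e_2,\,x_2\},\\
x_1\leftarrow\{f,x_2,x_3\}.
\end{gather*}
These rules hold exactly when $g_f=x_1-\alpha x_2-\beta x_3$ up to a unit. A new element $v''$ of type $12$ then satisfies $v''\leftarrow\{f,e_2\}$ exactly when its value is $\alpha+\beta$.

Move terms so that both sides of each equation have nonnegative coefficients. Build elements $v,v'$ of type $12$ for the two sides, and impose $v\leftarrow\{v'\}$. This rule holds exactly when the two values agree. A solution of $\cD$ therefore gives a solution of the equations. Conversely, a solution of the equations gives a solution of $\cD$ through the vectors displayed above.
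\end{proof}

\begin{corollary}
\label{cor:three}
The following hold for sum-networks with two sources and two terminals, under arbitrary codes.
\begin{enumerate}
\item For every finite or co-finite set of primes, there is a network whose capacity over a finite field equals its min-cut exactly when the characteristic is in that set.
\item There is a network whose capacity equals its min-cut over every finite field, although this rate is achievable over no finite field.
\item For each fixed finite field, no algorithm decides whether the capacity of a given network equals its min-cut.
\end{enumerate}
\end{corollary}
\begin{proof}
We apply Theorem \ref{th:poly} in each part.

1) Let $q$ be the product of a finite set of primes, with $q=1$ for the empty set. The equation $q\cdot1=0$ is almost solvable exactly when $p\mid q$. The equation $qx=1$ is almost solvable exactly when $p\nmid q$.

2) We use a variant of the finiteness argument familiar from the Baumslag--Solitar groups \cite{bs}. Consider
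\begin{gather*}
yy'=1,\qquad xy=yx^2,\\
zx^2=x^2z,\qquad (xz-zx)u=1.
\end{gather*}
In a matrix solution, $x^2$ is conjugate to $x$. The algebras $F_p[x^2]\subseteq F_p[x]$ then have the same dimension, so they coincide. Thus $z$ commutes with $x$, which contradicts the last equation.

For almost solvability, take $\nu=2j$ and a basis $v_1,\ldots,v_\nu$. Let $xv_i=v_{i+1}$ for $i<\nu$, and $xv_\nu=0$. Let $yv_{2i-1}=v_i$ and $yv_{2i}=v_{j+i}$ for $1\leq i\leq j$, and let $y'=y^{-1}$. Then $xy$ and $yx^2$ agree on every basis vector except $v_{\nu-1}$. Let $z$ be the coordinate projection onto the basis vectors of even index. It commutes with $x^2$, and $(xz-zx)v_i=\pm v_{i+1}$ for $i<\nu$. So $u$ can be chosen with $(xz-zx)u-1$ of rank one. Every equation now holds up to rank one, and $\nu$ is arbitrarily large.

3) The idea here is that of \cite{ky}. Kharlampovich \cite{kharlampovich} constructed a finitely presented solvable group $\Gamma$ whose word problem is undecidable. Solvable groups are amenable, and hence sofic \cite{weiss}. This means that the generators of $\Gamma$ can be represented by permutations of sets of sizes $\nu\to\infty$ with two properties. Each defining relator moves only $o(\nu)$ points, and each word that is nontrivial in $\Gamma$ fixes only $o(\nu)$ points.

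For each generator, take unknowns $g,g'$ with the equation $gg'=1$, and write $g'$ for its inverse in words. Set each defining relator equal to $1$. Given a word $w$, add four unknowns and the equation
\[
u_1(w-1)v_1+u_2(w-1)v_2=1.
\]
Suppose $w=1$ in $\Gamma$. A solution in a ring of the second kind in the proof of Theorem \ref{th:poly} would give a homomorphism from $\Gamma$ to its group of units. The last equation would then read $0=1$. So the system is not almost solvable.

Suppose $w\neq1$ in $\Gamma$, and use the permutation matrices above. The relators hold up to rank $o(\nu)$. The rank of $w-1$ is $\nu$ minus the number of cycles of $w$, so it is at least $\nu/2-o(\nu)$. Choose $u_1,v_1,u_2,v_2$ so that the two terms are projections onto disjoint sets of $\nu/2-o(\nu)$ coordinates. The last equation then holds up to rank $o(\nu)$ as well.

Hence the capacity of the resulting network equals its min-cut exactly when $w\neq1$ in $\Gamma$. The network is computable from $w$, which completes the proof.
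\end{proof}

\section{Discussion}
\label{sec:disc}

\begin{table*}[t]
\begin{center}
\begin{tabular}{|l||l|l|l|}
\hline
Class of sum-networks & Is capacity $=$ min-cut? & If so, is it attained? & Deciding equality \\\hline\hline
$\min\{m,n\}=1$ \cite{rds} & Always & Always & Trivial \\\hline
$\min\{m,n\}=2$, min-cut $=1$ \cite{ramamoorthy} & Always & Always & Trivial \\\hline
$m=n=2$, min-cut unrestricted & Can depend on the characteristic & Not always & Undecidable \\\hline
\end{tabular}
\caption{The min-cut bound over finite fields, under arbitrary codes}
\label{table:summary}
\end{center}
\end{table*}

Over a finite field, two terminals that demand the sum of two sources can force linear coding near the min-cut. In the networks of Theorem \ref{th:main}, every relay feeding a mixer is close in entropy to a map that is linear over the prime field. The distance, per edge use, is at most a constant times the loss in rate. So non-linear codes can reduce the gap to the min-cut by at most a bounded factor, depending on the characteristic and the size of the network. Table \ref{table:summary} compares the consequences with the cases known earlier.

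The min-cut of our networks grows with the size of the given problem, and Theorem \ref{th:linear} uses one network for each rational threshold. We have not obtained a single network whose capacity equals the linear coding capacity of a given one. We have also treated only field alphabets, although the theorem of \cite{ggmt2} holds in all abelian groups of bounded exponent.

\end{document}
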